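\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bw}{{\bf w}}

\begin{document}
\title{A short spectral analysis of the Mirchi--Salkuyeh preconditioner for elliptic PDE-constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Mirchi and Salkuyeh described the eigenvalues and eigenvectors of a preconditioned optimality system from distributed Poisson control. We derive this description from two block matrix products, for arbitrary nonsingular blocks $M$ and $K$ of order $m$. When $M$ and $K$ are symmetric positive definite and satisfy the usual finite element estimates, their eigenvalue bounds follow from a single Rayleigh quotient. The proof also supplies two provisos missing from the original statement: the eigenvalue $1$ has algebraic multiplicity exactly $2m$ if and only if it is not an eigenvalue of a certain matrix of order $m$, and the quotient formula for the other eigenvalues needs a nonzero denominator. Examples show that neither proviso can be dropped.

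\section{Introduction}\label{Sec1}

Let $\Omega$ be a bounded domain, $u_*$ a target state and $\beta>0$. The distributed Poisson control problem reads
\[
\min_{u,f}\ \frac12\|u-u_*\|_{L^2(\Omega)}^2+\beta\|f\|_{L^2(\Omega)}^2
\qquad\text{s.t.}\quad -\Delta u=f\ \text{ in }\Omega,
\]
with Dirichlet or mixed boundary conditions on $u$. After a Galerkin discretization, its optimality conditions form the system \cite{RDW}
\begin{equation}\label{Sys}
\cA\begin{pmatrix}{\bf f}\\ {\bf u}\\ {\bf p}\end{pmatrix}
=\begin{pmatrix}0\\ {\bf b}\\ {\bf d}\end{pmatrix},
\qquad
\cA=\begin{pmatrix}2\beta M&0&-M\\ 0&M&K^T\\ -M&K&0\end{pmatrix}.
\end{equation}
Here $M\in\mathbb{R}^{m\times m}$ is the mass matrix, $K\in\mathbb{R}^{m\times m}$ is the stiffness matrix, ${\bf p}$ is the multiplier, and ${\bf b}$ and ${\bf d}$ come from the target and the boundary data.

Many block preconditioners are available for \eqref{Sys}. Rees, Dollar and Wathen in \cite{RDW} used a block diagonal one with last block $KM^{-1}K^T$, and Rees and Stoll in \cite{RS} studied a block triangular variant. Bai in \cite{Bai}, Zhang and Zheng in \cite{ZZ}, and Ke and Ma in \cite{KM} obtained others by deleting or replacing blocks of $\cA$. Mirchi and Salkuyeh in \cite{MS} changed only the first block row, taking
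\begin{equation}\label{Prec}
\cP=\begin{pmatrix}0&K&0\\ 0&M&K^T\\ -M&K&0\end{pmatrix}.
\end{equation}
Their main result describes the eigenpairs of $\cP^{-1}\cA$ for nonsingular $M$ and $K$ \cite[Theorem 1]{MS}. For ${\bf Q}_1$ elements in the plane, they then enclose the non-unit eigenvalues in an interval whose upper end does not depend on the mesh \cite[Theorem 3]{MS}.

The proofs in \cite{MS} are the only earlier ones we know for this preconditioner. The first writes the eigenvalue problem as three coupled block equations and solves them by cases and elimination. It asserts the algebraic multiplicity of $1$ after listing the eigenvectors, which determines only the geometric multiplicity. The second splits the Rayleigh quotient of $KM^{-1}K^T$ into three factors, using $K^{1/2}$ and auxiliary estimates for $M^{-1}$ and $K^{-1}$.

In this note we replace the elimination by the pair of identities
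\[
\cP^{-1}\cA=I+VW,\qquad 2\beta I+K^{-T}MK^{-1}M=I+WV,
\]
where $V$ is $3m\times m$ and $W$ is $m\times 3m$. Each is checked by one block product, and together they give the eigenvectors and the characteristic polynomial. The bounds then need one Rayleigh quotient, with no matrix square root and no estimates for inverses. Two clauses of \cite[Theorem 1]{MS}, the multiplicity $2m$ and the quotient formula, fail in exceptional cases. We prove each of them in every case in which it is true, and the rest of the two theorems as stated.

The tools are classical. The relation between the spectra of $VW$ and $WV$ is in \cite[Theorem 1.3.22]{HJ}; the part we need is proved below. Our $V$ is the matrix in the eigenvector formula of \cite{MS}, and its columns span the null space of the block rows shared by $\cA$ and $\cP$. Null-space bases were used to analyze other preconditioners by Keller, Gould and Wathen in \cite{KGW} and by Pestana and Rees in \cite{PR}. Durastante and Furci in \cite{DF} likewise reduce the non-unit eigenvalues for other Poisson control preconditioners to those of a single block. Bounding a spectrum through the eigenvalues of $K^{-1}M$ is familiar from work on Schur complement approximations \cite{RDW,PW}. Our contribution is the short argument that these ideas yield for \eqref{Prec}, and the corrected statement.

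Section \ref{Sec2} contains the proofs, Section \ref{Sec3} treats the model problem and the exceptional cases, and Section \ref{Sec4} sums up.

\section{The new proof}\label{Sec2}

Throughout, $M,K\in\mathbb{R}^{m\times m}$ and $\beta>0$. We write $(x;y;z)$ for a block column.

\begin{lem}\label{Lem1}
For nonsingular $M$ and $K$, the inverse $\cP^{-1}$ exists.
\end{lem}
\begin{proof}
Moving the first block column of $\cP$ to the end gives a block lower triangular matrix with diagonal blocks $K$, $K^T$ and $-M$.
\end{proof}

To state the main theorem, set
\[
S=KM^{-1}K^T,\qquad H=2\beta I+S^{-1}M,\qquad
V=\begin{pmatrix}-M^{-1}S\\ -M^{-1}K^T\\ I\end{pmatrix},
\]
so that $H=2\beta I+K^{-T}MK^{-1}M$.

\begin{thm}[{cf.\ \cite[Theorem 1]{MS}}]\label{Thm1}
Let $M$ and $K$ be nonsingular, and let $T=\cP^{-1}\cA$.
\begin{enumerate}
\item[(i)] The eigenvectors of $T$ for the eigenvalue $1$ are exactly the nonzero vectors
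\[
\Big(\tfrac{1}{2\beta}(z+M^{-1}Ky);\ y;\ z\Big),\qquad y,z\in\mathbb{C}^m.
\]
\item[(ii)] We have $\det(tI-T)=(t-1)^{2m}\det(tI-H)$. Thus $1$ has algebraic multiplicity at least $2m$, with equality if and only if $1$ is not an eigenvalue of $H$.
\item[(iii)] For $\lambda\neq1$, $(\lambda,\bw)$ is an eigenpair of $T$ if and only if $\bw=Vz$ for an eigenpair $(\lambda,z)$ of $H$. In that case $(\lambda-2\beta)z^*Sz=z^*Mz$, and so
\begin{equation}\label{Quot}
\lambda=2\beta+\frac{z^*Mz}{z^*KM^{-1}K^Tz}
\end{equation}
whenever the denominator is nonzero, as it always is when $M$ is symmetric positive definite.
\end{enumerate}
\end{thm}
\begin{proof}
Put $W=S^{-1}\begin{pmatrix}-2\beta M&K&M\end{pmatrix}$. Block multiplication gives
\[
\cP V=(-S;\,0;\,0),\qquad WV=S^{-1}(2\beta S-S+M)=H-I.
\]
So the only nonzero block row of $\cP VW$ is the first, $\begin{pmatrix}2\beta M&-K&-M\end{pmatrix}$, which means that $\cP VW=\cA-\cP$. Therefore
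\begin{equation}\label{Key}
T=I+VW,\qquad H=I+WV.
\end{equation}
Since $V$ is injective, $T$ fixes $\bw=(x;y;z)$ if and only if $W\bw=0$, that is, $2\beta Mx=Ky+Mz$. This is (i).

By \eqref{Key}, $TV=VH$ and $T-I$ maps into the range of $V$. In any basis that begins with the columns of $V$, the matrix of $T$ is therefore
\[
\begin{pmatrix}H&*\\ 0&I_{2m}\end{pmatrix}.
\]
This gives (ii) and the eigenpairs in (iii). Multiplying $Hz=\lambda z$ by $z^*S$ gives the formula for $\lambda$.
\end{proof}

We turn to the eigenvalue bounds. Their constants are defined in \cite{MS} by the inequalities
\begin{equation}\label{FE}
c_1h^2\le\frac{x^TMx}{x^Tx}\le c_2h^2,\qquad
d_1h^2\le\frac{x^TKx}{x^Tx}\le d_2\qquad(0\neq x\in\mathbb{R}^m).
\end{equation}
Take ${\bf Q}_1$ elements on shape regular, quasi-uniform planar grids of size $h$, with a Dirichlet condition on a boundary part of positive length. Then $M$ and $K$ are symmetric positive definite, and \eqref{FE} holds with positive constants independent of $h$ and $\beta$ \cite{ESW}. The next theorem therefore covers that setting.

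\begin{thm}[{cf.\ \cite[Theorem 3]{MS}}]\label{Thm2}
Let $M$ and $K$ be symmetric and satisfy \eqref{FE} with $h,c_1,c_2,d_1,d_2>0$. Then every eigenvalue $\lambda$ of $H$, and hence every non-unit eigenvalue of $\cP^{-1}\cA$, is real and obeys
\[
2\beta+\frac{c_1^2h^4}{d_2^2}\le\lambda\le2\beta+\frac{c_2^2}{d_1^2}.
\]
\end{thm}
\begin{proof}
Here $H=2\beta I+(K^{-1}M)^2$, so $\lambda=2\beta+\mu^2$, where $Mx=\mu Kx$ for some $x\neq0$. As $M$ and $K$ are symmetric positive definite, $\mu$ is real and we may take $x$ real. By \eqref{FE}, $\mu=x^TMx/x^TKx$ lies in $[c_1h^2/d_2,\ c_2/d_1]$.
\end{proof}

The same quotient shows that a mesh-independent upper bound does not need \eqref{FE}. Suppose that the finite element space lies in $H^1(\Omega)$ and that the Poincar\'e--Friedrichs inequality $\|v\|_{L^2}\le C\|\nabla v\|_{L^2}$ holds on it. If $v$ has coefficient vector $x$, then $\mu=\|v\|_{L^2}^2/\|\nabla v\|_{L^2}^2$, and so
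\begin{equation}\label{Poinc}
2\beta<\lambda\le2\beta+C^4.
\end{equation}
This holds in any dimension, without quasi-uniformity or shape regularity.

\section{Numerical examples}\label{Sec3}

All three examples are evaluated in closed form. None is needed for the proofs above.

\medskip\noindent{\bf Example 1 (the model problem).}
Take the unit square with Dirichlet conditions and square ${\bf Q}_1$ elements of side $h=1/N$, $N\ge2$, as in the experiments of \cite{MS}. Then $M=M_1\otimes M_1$ and $K=K_1\otimes M_1+M_1\otimes K_1$, where
\[
M_1=\tfrac h6\,{\rm tridiag}(1,4,1),\qquad K_1=\tfrac1h\,{\rm tridiag}(-1,2,-1)
\]
have order $N-1$. The vectors $(\sin jk\pi h)_{k=1}^{N-1}$ are eigenvectors of both $M_1$ and $K_1$. Hence the eigenvalues of $H$ are
\[
\lambda_{ij}=2\beta+\frac1{(\kappa_i+\kappa_j)^2},\qquad
\kappa_j=\frac6{h^2}\,\frac{1-\cos j\pi h}{2+\cos j\pi h},\qquad 1\le i,j\le N-1.
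\]
Since $0<\kappa_j<12/h^2$, and \eqref{Poinc} holds on this domain with $C^2=1/(2\pi^2)$, we get
\begin{equation}\label{Model}
2\beta+\frac{h^4}{576}<\lambda_{ij}\le2\beta+\frac1{4\pi^4}.
\end{equation}
This implies the enclosure \cite[Eq.\ (22)]{MS}, which has $1296$ in place of $576$.

\medskip\noindent{\bf Example 2 (the multiplicity can exceed $2m$).}
On any grid of Example 1, choose $\beta=\frac12\big(1-(2\kappa_1)^{-2}\big)$, which is positive by \eqref{Model}. Then $\lambda_{11}=1$. By Theorem \ref{Thm1}, the eigenvalue $1$ of $\cP^{-1}\cA$ has geometric multiplicity $2m$ and larger algebraic multiplicity. For $N=2$ this reads
\[
m=1,\quad M=\tfrac19,\quad K=\tfrac83,\quad \beta=\tfrac{575}{1152},\qquad
\det(tI-\cP^{-1}\cA)=(t-1)^3.
\]
For fixed $M$ and $K$, at most $m$ values of $\beta$ are exceptional in this way. By \eqref{Model}, the model problem has none below $\frac12\big(1-\frac1{4\pi^4}\big)$, so the experiments in \cite{MS} are unaffected.

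\medskip\noindent{\bf Example 3 (the quotient can be undefined).}
For the nonsingular matrices
\[
M=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\quad K=\begin{pmatrix}1&0\\0&-1\end{pmatrix}
\qquad\text{we have}\qquad
H=\begin{pmatrix}2\beta&2\\-2&2\beta\end{pmatrix}.
\]
The eigenvalues of $H$ are $2\beta\pm2{\rm i}$, and its eigenvectors are the nonzero multiples of $z=(1;\pm{\rm i})$. They all satisfy $z^*Mz=z^*Sz=0$. Thus nonsingularity of $M$ and $K$ alone does not make \eqref{Quot} meaningful.

\section{Conclusion}\label{Sec4}

For nonsingular $M$ and $K$, the two identities \eqref{Key} determine the characteristic polynomial and all eigenvectors of the Mirchi--Salkuyeh preconditioned matrix. They also show precisely when the eigenvalue $1$ has algebraic multiplicity $2m$. For symmetric positive definite $M$ and $K$, each non-unit eigenvalue is $2\beta+\mu^2$ for an eigenvalue $\mu$ of $K^{-1}M$, and under \eqref{FE} the bounds of \cite{MS} follow at once.

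\end{document}
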